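# Optimal Realizable Bipartite Ranking through Univariate Win Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples are needed to maximize the area under the ROC curve when a given class of scoring functions can rank perfectly. For classification the answer is known: the optimal error is of order $(d+\log(1/\delta))/n$, where $d$ is the VC dimension. The same rate has been the best general guarantee for ranking. We determine the minimax rank risk of *every* class up to universal constants, jointly in the number of positive examples, the number of negative examples and the confidence. The answer is not a function of $d$. In particular, we characterize the classes that can be learned at the distribution-free rate $1/n^2$, which no classifier attains. The optimal learner first learns a possibly cyclic preference on pairs and then replaces it by its univariate marginals.

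## 1. Introduction

In *bipartite ranking*, a learner receives positive and negative examples and returns a scoring function that should place new positive instances above new negative ones (Agarwal et al., 2005; Clémençon et al., 2008). Its risk is the probability of misordering such a pair, that is, one minus the area under the ROC curve (AUC). A PAC theory for this problem was initiated by Agarwal & Roth (2005).

The most basic quantitative question in a PAC theory is the optimal risk in the *realizable* case. For classification it stayed open for decades, until Hanneke (2016a) proved that the answer is $\Theta((d+\log(1/\delta))/n)$ for every nontrivial class of VC dimension $d$. A classifier is also a scoring function, so the upper bound carries over to ranking. The lower bound does not, because a ranker never has to locate the decision boundary. To our knowledge, the optimal risk of a given class of rankers has remained unknown. A related issue, raised by Clémençon & Robbiano (2011), is whether ranking admits *super-fast* rates, meaning rates faster than $1/n$.

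We settle the realizable problem. With $m$ positive and $n$ negative examples, and with $\lambda=\log(1/\delta)\le\min\{m,n\}$, the minimax risk of any class is, up to universal constants,

$$\frac{\mu(m,n)+\lambda\,\mu(1,n)+\lambda\,\mu(m,1)+\lambda^2\mu(1,1)}{mn}.$$

Here $\mu$ counts the ways in which the class can exchange a positive instance for a negative one. For $m=n$ and fixed $\delta$, exactly four rates occur: $0$, $1/n^2$, $1/n$ and $1$.

A related passage from pairs to marginals appears in the analysis of multilabel ranking by Dembczyński, Kotłowski & Hüllermeier (2012). They observed that pairs of two relevant labels can be added to the rank loss without changing the regret, after which only univariate marginals remain. This allowed them to ignore dependence between labels and to reduce their problem to bipartite ranking. In the opposite direction, a bipartite sample can be viewed as one multilabel instance with strongly dependent labels. A similar cancellation allows us to ignore cycles in the predictor.

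Section 2 introduces the setting and the function $\mu$. Section 3 proves the main result, and Section 4 compares it with earlier work. Section 5 evaluates it for concrete classes, and Section 6 concludes.

## 2. Bipartite Ranking

Let $\mathcal X$ be an instance space, taken to be countable so that no question of measurability arises. Let $\mathcal F$ be a class of functions $\mathcal X\to\mathbb R$, not all constant. We write

$$\mathcal C=\big\{\{x:f(x)\ge t\}: f\in\mathcal F,\ t\in\mathbb R\big\}$$

for its level sets and $d$ for the VC dimension of $\mathcal C$. A set $c$ *separates* $S$ from $S'$ if $S\subseteq c$ and $S'\cap c=\emptyset$.

### 2.1. Loss, Risk and Minimax Risk

A problem is a pair $P=(P_+,P_-)$ of distributions on $\mathcal X$. A *preference* is a function $q:\mathcal X^2\to[0,1]$ with $q(x,x')+q(x',x)=1$. It need not be transitive. Its risk is

$$L(q,P)=\mathbb E[q(X',X)],\qquad X\sim P_+,\ X'\sim P_-\text{ independent}.$$

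A scoring function $h$ induces the preference $q_h(x,x')=[\![h(x)>h(x')]\!]+\frac12[\![h(x)=h(x')]\!]$. Its rank risk is $L(h,P)=L(q_h,P)$.

We call $P$ *realizable* if $\inf_{f\in\mathcal F}L(f,P)=0$. A learner receives $m\ge1$ examples from $P_+$ and $n\ge1$ from $P_-$, all independent. It may randomize and may return any scoring function $\hat h$. The *minimax risk* $\varepsilon^*(m,n,\delta)$ is the infimum of all $\varepsilon$ for which some learner achieves $L(\hat h,P)\le\varepsilon$ with probability at least $1-\delta$ for every realizable $P$.

For two instances $u,v$, called *anchors*, let

$$\mathcal C_{uv}=\{c\in\mathcal C:u\in c,\ v\notin c\}.$$

We call $P$ *$(u,v)$-separable* if every finite subset of the support of $P_+$ is separated from every finite subset of the support of $P_-$ by a member of $\mathcal C_{uv}$. A realizable $P$ has this property whenever $P_+(u)>0$ and $P_-(v)>0$. Indeed, a function of small enough risk strictly orders any given finite collection of pairs of positive probability. The property is preserved when $P_+$ and $P_-$ are conditioned on a subset of $\mathcal X$.

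### 2.2. Swap Numbers

Regard the points of a finite set $Z\subseteq\mathcal X$ as labels, and a set $c\cap Z$ as the set of relevant labels. In multilabel ranking, a pair of labels contributes to the Bayes risk only if both configurations $(1,0)$ and $(0,1)$ are possible (Dembczyński et al., 2012, Eq. 7). The following definition involves the same two configurations.

The *swap graph* $G_{uv}(Z,a)$ has as vertices the sets $c\cap Z$ of size $a$, where $c\in\mathcal C_{uv}$. Two vertices are adjacent if one arises from the other by exchanging one point for another. The *swap number* $\mu(m,n)$ is the largest minimum degree of a nonempty subgraph of any $G_{uv}(Z,a)$ with

$$a\le m,\qquad |Z|-a\le n.$$

It is nondecreasing in both arguments and at most $mn$. Deleting the anchors from $Z$ gives an isomorphic graph, so we may assume $u,v\notin Z$ when convenient.

The boundary values of $\mu$ are simple. Let $s_++1$ be the supremum of all $k$ for which there are anchors $u,v$, points $z_1,\dots,z_k$ and sets $c_1,\dots,c_k\in\mathcal C_{uv}$ with $z_j\in c_i\Leftrightarrow i=j$. Define $s_-+1$ in the same way with $z_j\in c_i\Leftrightarrow i\ne j$. A swap graph with $a=1$ or $|Z|-a=1$ is complete, so

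$$\mu(1,n)=\min\{s_+,n\},\qquad \mu(m,1)=\min\{s_-,m\}. \tag{1}$$

We put $s=\max\{s_+,s_-\}$. This is an anchored version of the star number of Hanneke & Yang (2015).

### 2.3. Deviation Bounds

Let $\xi_1,\dots,\xi_N\in[0,1]$ be adapted to a filtration, and let $r_t$ be the conditional mean of $\xi_t$ given the past. For $\lambda>0$, each of the inequalities

$$\sum_t\xi_t\le2\sum_tr_t+\lambda,\qquad \sum_tr_t\le2\sum_t\xi_t+2\lambda \tag{2}$$

fails with probability at most $e^{-\lambda}$. Indeed, $e^{\xi}\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$ on $[0,1]$. Hence $\exp\sum_t(\xi_t-2r_t)$ and $\exp\sum_t(r_t/2-\xi_t)$ have expectation at most one, and Markov's inequality applies.

Suppose that the reversed sequence $\xi_N,\dots,\xi_1$ is adapted to a second filtration, with conditional means at most $\rho$. Apply the first inequality of (2) backward and the second forward. With probability at least $1-2e^{-\lambda}$,

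$$\frac1N\sum_tr_t\le4\rho+\frac{4\lambda}N. \tag{3}$$

This use of two filtrations is due to Aden-Ali et al. (2023).

## 3. Main Result

The main result, in Section 3.4, rests on three auxiliary results. Section 3.1 shows that any preference can be replaced by a univariate score of comparable risk. Section 3.2 uses this freedom to decide each pair separately, with an error controlled by $\mu$. Section 3.3 confines the problem to a small region, which is needed for the optimal dependence on $\delta$. Section 3.5 then derives the possible rates.

Throughout, $\lambda\ge1$ is arbitrary. None of our learners depends on it.

### 3.1. Cycles in a Preference Cost Only a Constant Factor

The first lemma resembles the cancellation behind Lemma 3.1 of Dembczyński et al. (2012), but holds for an arbitrary preference. It says that the weight of correctly ordered pairs depends on the preference only through its marginals.

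**Lemma 3.1.** *Let $q$ be a preference, let $z_1,\dots,z_N\in\mathcal X$, and put $\gamma_i=\sum_{j=1}^Nq(z_i,z_j)$. For every $\boldsymbol y\in\{0,1\}^N$,*

$$\sum_{i,j}y_i(1-y_j)\,q(z_i,z_j)=\sum_iy_i\gamma_i-\frac12\Big(\sum_iy_i\Big)^2. \tag{4}$$

*In particular, for $t\ge0$, at most $2t$ indices satisfy $\gamma_i\le t$.*

*Proof.* Since $q(z_i,z_j)+q(z_j,z_i)=1$, the sum $\sum_{i,j}y_iy_jq(z_i,z_j)$ equals $\frac12(\sum_iy_i)^2$ for every $q$. This gives (4). Now let $\boldsymbol y$ indicate $J=\{i:\gamma_i\le t\}$. The left side of (4) is nonnegative, so $|J|^2/2\le t|J|$. $\square$

We score an instance by its wins against a random set of positive examples. Each normalized win count fluctuates on the scale $1/\sqrt k$, yet the price in risk is only of order $1/k$.

**Theorem 3.1.** *Let $q$ be a preference and $P$ any problem. Draw $W_1,\dots,W_k$ independently from $P_+$ and put $h(x)=\sum_{i=1}^kq(x,W_i)$. With probability at least $1-2e^{-\lambda}$,*

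$$L(h,P)\le22\,L(q,P)+\frac{33\lambda}{k}.$$

*Proof.* We first show that few positive instances receive a low score. For integers $j,r\ge1$, let $H_j=P_+(\{x:h(x)\le j\})$, and draw further independent points $W_{k+1},\dots,W_{k+r}$ from $P_+$. Then $\mathbb E[H_j^r]$ is the probability that $h\le j$ at all $r$ new points.

Form the marginals $\gamma_i$ of all $k+r$ points and let $J=\{i:\gamma_i\le j+r\}$. On the event just described, $J$ contains the last $r$ indices. By Lemma 3.1, $|J|\le2(j+r)$. By exchangeability, $J$ is uniformly distributed given its size. Therefore

$$\mathbb E[H_j^r]\le\Big(\frac{2(j+r)}{k}\Big)^r,\qquad\text{so}\qquad \Pr\Big(H_j>\frac{2e(j+r)}k\Big)\le e^{-r}.$$

Choose $r=j+\lceil\lambda\rceil$ and take a union bound over $j\ge1$. The total failure probability is at most $e^{-\lambda}$. Outside this event, taking $j=\lfloor t\rfloor+1$ gives

$$P_+(\{x:h(x)\le t\})\le\frac{2e\,(2t+\lambda+3)}k\qquad\text{for all }t\ge0.$$

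Substituting $t=h(X')$ bounds the rank risk by a univariate linear loss:

$$L(h,P)\le\frac{2e}k\Big(2\,\mathbb E_{X'\sim P_-}[h(X')]+\lambda+3\Big). \tag{5}$$

The expectation in (5) is the sum of the $k$ independent variables $\mathbb E_{X'}[q(X',W_i)]\in[0,1]$, each with mean $L(q,P)$. By (2), it is at most $2kL(q,P)+\lambda$ except with probability $e^{-\lambda}$. Thus $L(h,P)\le8eL(q,P)+12e\lambda/k$. $\square$

### 3.2. Swap Numbers Bound the Risk of a Learned Preference

Fix anchors $u,v$. Order the vertices of each graph $G_{uv}(Z,a)$, once and for all, by repeatedly deleting a vertex of minimum degree. If $a\le m$ and $|Z|-a\le n$, every vertex has at most $\mu(m,n)$ later neighbors.

Given finite sets $S,S'$, call $(x,x')$ *feasible* if a member of $\mathcal C_{uv}$ separates $S\cup\{x\}$ from $S'\cup\{x'\}$. Define a preference $q_{S,S'}$ as follows.

- If neither $(x,x')$ nor $(x',x)$ is feasible, both get the value $1/2$.
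- If exactly one is feasible, it gets the value $1$ and the other gets $0$.
- If both are feasible, then $x,x'$ are distinct and lie outside $S\cup S'$. The sets $S\cup\{x\}$ and $S\cup\{x'\}$ are then adjacent in $G_{uv}(S\cup S'\cup\{x,x'\},|S|+1)$. Put $q_{S,S'}(x,x')=1$ if $S\cup\{x\}$ is the later vertex, and $0$ otherwise.

**Lemma 3.2.** *Suppose that a member of $\mathcal C_{uv}$ separates $x_1,\dots,x_k$ from $x'_1,\dots,x'_l$, where $k\le m$, $l\le n$, and repetitions are allowed. Let $q^{ij}$ be the preference above, built from the two sequences with the entries $x_i$ and $x'_j$ left out. Then*

$$\sum_{i,j}q^{ij}(x'_j,x_i)\le\mu(m,n).$$

*Proof.* Let $A=\{x_1,\dots,x_k\}$ and $Z=A\cup\{x'_1,\dots,x'_l\}$. The pair $(x_i,x'_j)$ is always feasible. So a term is nonzero only if $(x'_j,x_i)$ is feasible too and $(A\setminus\{x_i\})\cup\{x'_j\}$ is a later neighbor of $A$ in $G_{uv}(Z,|A|)$. In that case $x_i$ and $x'_j$ each occur only once in their sequences. Distinct nonzero terms therefore give distinct later neighbors of $A$. $\square$

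**Theorem 3.2.** *Given anchors $u,v$ and sample sizes $1\le k\le m$, $1\le l\le n$, there is a learner returning a function $g:\mathcal X\to[0,m]$ with the following property. For every $(u,v)$-separable $P$, with probability at least $1-4e^{-\lambda}$,*

$$L(g,P)\le704\Big(\frac{\mu(m,n)}{kl}+\frac\lambda k+\frac\lambda l\Big).$$

*Proof.* For $k=1$, return $g=0$. Otherwise let $k'=\lceil k/2\rceil$, and set aside the remaining $\lfloor k/2\rfloor\ge k/3$ positive examples. Denote the other examples by $X_1,\dots,X_{k'}$ and $X'_1,\dots,X'_l$. Put

$$N=\lceil\min\{k',l\}/2\rceil,\qquad k_t=k'-N+t,\qquad l_t=l-N+t.$$

For $t=1,\dots,N$ we have $k_t\ge k'/2$ and $l_t\ge l/2$. Let $q_t$ be the preference built from the first $k_t-1$ positive and the first $l_t-1$ negative examples, and let $\xi_t=q_t(X'_{l_t},X_{k_t})$. Given those earlier examples, $\xi_t$ has mean $L(q_t,P)$.

For the backward direction, let $\mathcal B_t$ be generated by the multiset of the first $k_t$ positive examples, the multiset of the first $l_t$ negative examples, and all later examples in order. Then $\mathcal B_N\subseteq\dots\subseteq\mathcal B_0$, and $\xi_t$ is $\mathcal B_{t-1}$-measurable. Given $\mathcal B_t$, the two multisets are ordered uniformly and independently. Lemma 3.2 gives

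$$\mathbb E[\xi_t\mid\mathcal B_t]\le\frac{\mu(m,n)}{k_tl_t}\le\frac{8\mu(m,n)}{kl}.$$

By (3), with probability at least $1-2e^{-\lambda}$, the preference $\bar q=\frac1N\sum_tq_t$ satisfies

$$L(\bar q,P)\le\frac{32\mu(m,n)}{kl}+\frac{16\lambda}k+\frac{8\lambda}l.$$

Now apply Theorem 3.1 to $\bar q$ with the examples set aside. $\square$

### 3.3. Few Instances Remain Undecided

The terms $\lambda/k$ and $\lambda/l$ are too large for a rate of $1/n^2$. We will therefore apply Theorem 3.2 only to instances whose label is still in doubt. For positive examples $S$ and negative examples $S'$, define the top and bottom sets

$$T(S)=\bigcap\{c\in\mathcal C_{uv}:S\subseteq c\},\qquad B(S')=\mathcal X\setminus\bigcup\{c\in\mathcal C_{uv}:S'\cap c=\emptyset\}.$$

An empty intersection is $\mathcal X$. If $P$ is $(u,v)$-separable and $S,S'$ are drawn from it, then $T(S)$ and $B(S')$ are disjoint, and $P_-(T(S))=P_+(B(S'))=0$.

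**Lemma 3.3.** *Let $P$ be $(u,v)$-separable. Let $S$ consist of $k$ draws from $P_+$ and $S'$ of $l$ draws from $P_-$, where $1\le k\le m$ and $1\le l\le n$. Each of the bounds*

$$P_+(\mathcal X\setminus T(S))\le\frac{8(\mu(m,1)+1+\lambda)}k,\qquad P_-(\mathcal X\setminus B(S'))\le\frac{8(\mu(1,n)+1+\lambda)}l$$

*holds with probability at least $1-2e^{-\lambda}$.*

*Proof.* Among $X_1,\dots,X_t$, call the index $i$ essential if $X_i\notin T(\{X_j:j\le t,\ j\ne i\})$. For each essential $i$, some member of $\mathcal C_{uv}$ misses $X_i$ and contains all the other points. By (1), there are at most $\min\{s_-+1,m\}\le\mu(m,1)+1$ essential indices.

For the $\lceil k/2\rceil$ values $k/2<t\le k$, let $\xi_t=[\![X_t\notin T(\{X_1,\dots,X_{t-1}\})]\!]$. Since $T$ is monotone, the forward conditional mean of $\xi_t$ is at least $P_+(\mathcal X\setminus T(S))$. Given the multiset of the first $t$ points and the later points, its mean is at most $(\mu(m,1)+1)/t\le2(\mu(m,1)+1)/k$. Inequality (3) gives the first bound. The second follows by taking complements. $\square$

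### 3.4. The Minimax Rank Risk

Write $\lambda_m=\min\{\lambda,m\}$ and $\lambda_n=\min\{\lambda,n\}$, and define

$$\Phi(m,n,\lambda)=\frac{\mu(m,n)+\lambda_m\,\mu(1,n)+\lambda_n\,\mu(m,1)+\lambda_m\lambda_n\,\mu(1,1)}{mn}.$$

**Theorem 3.3.** *For every class $\mathcal F$, all $m,n\ge1$ and all $0<\delta\le2^{-8}$,*

$$2^{-12}\,\Phi\big(m,n,\log\tfrac1\delta\big)\ \le\ \varepsilon^*(m,n,\delta)\ \le\ 2^{22}\,\Phi\big(m,n,\log\tfrac1\delta\big).$$

*The upper bound is attained by a learner that does not depend on $\delta$. The lower bound also holds for learners that return arbitrary preferences.*

*Proof of the upper bound.* Take the first positive and the first negative example as anchors $u,v$, and condition on them. Then $P$ is $(u,v)$-separable.

Suppose first that $\mu(1,1)=0$. Then $\mathcal C_{uv}$ is a chain under inclusion. Enumerate $\mathcal X=\{z_1,z_2,\dots\}$ and return

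$$\hat h(x)=\sum_j2^{-j}[\![z_j\notin T(\{x\})]\!].$$

If $c\in\mathcal C_{uv}$ contains $x$ but not $x'$, then $T(\{x\})\subseteq c\subsetneq T(\{x'\})$, so $\hat h(x)>\hat h(x')$. Hence the risk is zero.

Now let $\mu(1,1)=1$. From the remaining examples, form two blocks, each with $m_0=\lfloor(m-1)/2\rfloor$ positive and $n_0=\lfloor(n-1)/2\rfloor$ negative examples. The learner has three steps.

1. Compute $T$ and $B$ from the first block, and put $U=\mathcal X\setminus(T\cup B)$.
2. Keep the examples of the second block that lie in $U$, say $k$ positive and $l$ negative ones. Obtain $g$ from them by Theorem 3.2, or put $g=0$ if $kl=0$.
3. Return $\hat h$ equal to $m+1$ on $T$, to $g$ on $U$, and to $-1$ on $B$.

Let $\alpha=P_+(U)$ and $\beta=P_-(U)$. Note that $m_0\ge m/4$ for $m\ge3$, and likewise for $n_0$. By Lemma 3.3, with probability at least $1-4e^{-\lambda}$,

$$\alpha\le\frac{64(\mu(m,1)+\lambda_m)}m,\qquad\beta\le\frac{64(\mu(1,n)+\lambda_n)}n. \tag{6}$$

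(The first bound is trivial if $m\le2$ or $\lambda>m$, and similarly for the second.) Condition on a first block satisfying (6).

A pair incurs a loss only if both of its points lie in $U$, so $L(\hat h,P)\le\alpha\beta$. If $\alpha\le32\lambda_m/m$ or $\beta\le32\lambda_n/n$, then (6) gives $L(\hat h,P)\le2^{11}\Phi(m,n,\lambda)$.

Otherwise $\lambda_m=\lambda_n=\lambda$ and $m,n>32$. The counts $k$ and $l$ are binomial, with means $m_0\alpha\ge8\lambda$ and $n_0\beta\ge8\lambda$. By the Chernoff bound, $k\ge\alpha m/8$ and $l\ge\beta n/8$ except with probability $2e^{-\lambda}$. Given the counts, the retained examples are independent draws from the problem $P^U$ obtained by conditioning $P_+$ and $P_-$ on $U$. By Theorem 3.2 and (6), except with a further probability $4e^{-\lambda}$,

$$L(\hat h,P)=\alpha\beta\,L(g,P^U)\le704\Big(\frac{64\mu(m,n)}{mn}+\frac{8\lambda\beta}m+\frac{8\lambda\alpha}n\Big)\le2^{20}\,\Phi(m,n,\lambda).$$

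The total failure probability is at most $10e^{-\lambda}$. Take $\lambda=2\log(1/\delta)$. Then $10e^{-\lambda}\le\delta$, and doubling $\lambda$ increases $\Phi$ by a factor of at most four. $\square$

*Proof of the lower bound.* Let $\lambda=\log(1/\delta)$. Suppose a learner returns a preference $\hat q$ with risk at most $\varepsilon$ with probability at least $1-\delta$, for every realizable $P$. We regard its random seed as part of the sample.

All four terms of $\Phi$ come from one construction. For the positive class, choose one of two modes:

$$\textit{spread: }(m',p)=\Big(m,\frac1{2m}\Big),\qquad\textit{hidden: }(m',p)=\Big(1,\frac{\lambda_m}{8m}\Big).$$

Choose a mode and $(n',p')$ for the negative class in the same way, with $n$ in place of $m$. We claim that

$$\varepsilon\ge\frac{pp'\,\mu(m',n')}{16}. \tag{7}$$

Assume $\mu(m',n')\ge1$. Take a subgraph $(\mathcal V,E)$ of some $G_{uv}(Z,a)$ that attains $\mu(m',n')$, with $u,v\notin Z$. For $A\in\mathcal V$, let $P^A_+$ put mass $p$ on each point of $A$ and the rest on $u$. Let $P_-^A$ put mass $p'$ on each point of $Z\setminus A$ and the rest on $v$. Each $P^A$ is realizable.

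Let $Q^A$ be the law of the sample under $P^A$, conditioned, for each class in hidden mode, on all examples of that class being its anchor. For the positive class this event has probability $(1-p)^m\ge e^{-2pm}\ge\delta^{1/4}$, and the same bound holds for the negative class. Hence the event $\mathcal E_A=\{L(\hat q,P^A)\le\varepsilon\}$ fails under $Q^A$ with probability at most $\sqrt\delta\le1/16$.

Consider an edge joining $A$ and $A'=(A\setminus\{z\})\cup\{z'\}$, and put

$$e(A,A')=\mathbb E_{Q^A}\big[\hat q(z',z)\,[\![\mathcal E_A]\!]\big].$$

The laws $Q^A$ and $Q^{A'}$ coincide on the samples that contain neither $z$ nor $z'$. These samples have probability at least $1/4$, since a class in spread mode contributes a factor of at least $1/2$ and a class in hidden mode a factor of $1$. On a subset of probability at least $1/4-2/16$, both $\mathcal E_A$ and $\mathcal E_{A'}$ hold. Since $\hat q(z',z)+\hat q(z,z')=1$,

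$$e(A,A')+e(A',A)\ge1/8.$$

On the other hand, distinct neighbors of $A$ correspond to distinct pairs $(z,z')$, each of probability $pp'$ under $P^A$. By the definition of $\mathcal E_A$, we get $pp'\sum_{A'}e(A,A')\le\varepsilon$, where the sum runs over the neighbors of $A$. Summing over $A$ gives

$$|\mathcal V|\,\varepsilon\ge\frac{pp'|E|}8\ge\frac{pp'\,\mu(m',n')\,|\mathcal V|}{16},$$

which is (7). The four choices of modes show that $\varepsilon$ is at least $2^{-10}$ times each of the four terms of $\Phi$. $\square$

We have not optimized the constants. The theorem also determines the minimax *expected* risk, which is $\Theta(\mu(m,n)/(mn))$. The upper bound follows by integrating over $\delta$, because $\Phi\le(1+\lambda)^2\mu(m,n)/(mn)$. The lower bound follows from Markov's inequality.

### 3.5. Only Four Rates Are Possible

We use Lemma 2.4 of Haussler et al. (1994): in a family of $M$ subsets of a finite set, with VC dimension at most $d$, at most $dM$ unordered pairs differ in exactly one point.

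**Lemma 3.4.** *For all $m,n\ge1$,*

$$\mu(m,n)\le(\mu(m,1)+1)(\mu(1,n)+1),\qquad \mu(m,n)\le d\,\big(\mu(m,1)+\mu(1,n)+2\big).$$

*Proof.* Take a subgraph $(\mathcal V,E)$ that attains $\mu(m,n)$. For $A\in\mathcal V$, let $Z_A$ be the set of points exchanged along some edge at $A$. For each $z\in Z_A\setminus A$, some neighbor of $A$ contains $z$ and no other point of $Z_A\setminus A$. By (1), $|Z_A\setminus A|\le\mu(1,n)+1$. In the same way, $|Z_A\cap A|\le\mu(m,1)+1$. The degree of $A$ is at most the product of these sizes, which proves the first bound.

For a point $z$, let $\mathcal V_z=\{A\in\mathcal V:z\in Z_A\}$. The map $A\mapsto A\setminus\{z\}$ is injective on $\mathcal V_z$, because all its sets have the same size. It turns each edge that exchanges $z$ into a pair differing in one point. So at most $d|\mathcal V_z|$ edges exchange $z$. Every edge exchanges two points, and therefore

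$$\mu(m,n)|\mathcal V|\le2|E|\le d\sum_z|\mathcal V_z|=d\sum_{A\in\mathcal V}|Z_A|.$$

The second bound follows. $\square$

**Corollary 3.1.** *Let $\delta\le2^{-8}$ and $\lambda=\log(1/\delta)$. For fixed $\mathcal F$ and $\delta$, as $n\to\infty$,*

$$\varepsilon^*(n,n,\delta)=\begin{cases}0&\text{if }s=0,\\ \Theta(1/n^2)&\text{if }0<s<\infty,\\ \Theta(1/n)&\text{if }s=\infty,\ d<\infty,\\ \Theta(1)&\text{if }d=\infty.\end{cases}$$

*Moreover, for a universal constant $C$, risk $\varepsilon\in(0,1)$ is achieved with probability at least $1-\delta$ whenever*

$$m=n\ge C\min\left\{\frac{d+\lambda}\varepsilon,\ \sqrt{\frac{(d+\lambda)(s+\lambda)}\varepsilon}\right\}. \tag{8}$$

*Proof.* If $s=0$, no swap graph has an edge. If $0<s<\infty$, then $1\le\mu(n,n)\le(s+1)^2$. If $s=\infty$, then $n\le\mu(n,n)\le d(2n+2)$. If $d=\infty$, a shattered set of $2n+2$ points, two of them used as anchors, gives $\mu(n,n)=n^2$. Finally, Lemma 3.4 gives $\Phi(n,n,\lambda)\le2(d+\lambda)(\min\{s,n\}+\lambda)/n^2$, which implies (8). $\square$

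## 4. Relationship to Prior Work

The best general bound we know of comes from classification. The rank risk of a $\{0,1\}$-valued function equals its classification error under the balanced mixture of $P_+$ and $P_-$. An optimal PAC classifier (Hanneke, 2016a; Aden-Ali et al., 2023) therefore has rank risk $O((d+\lambda)/\min\{m,n\})$. Theorem 3.3 recovers this bound through Lemma 3.4. No improvement of the classifier could produce the faster rate, for the following reason.

**Proposition 4.1.** *Let $s>0$, $m=n$ and $\delta<1/8$. If a learner guarantees risk $\varepsilon$ with probability $1-\delta$, and each of its outputs takes at most two values, then $\varepsilon\ge1/(8n)$.*

*Proof.* Use the problems $P^A$ from the lower bound, with a single edge joining $A=\{z\}$ and $A'=\{z'\}$, with $p=p'=1/(2n)$, and without conditioning. Since $1/4-2\delta>0$, some output $h$ has risk at most $\varepsilon$ under both problems. It cannot satisfy $h(u)>h(z)>h(v)$. If $h(z)\le h(v)$, its risk under $P^A$ is at least $p(1-p)/2\ge1/(8n)$. If $h(u)\le h(z)$, the same holds under $P^{A'}$. $\square$

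In particular, if $\mathcal F$ consists of indicator functions and $0<s<\infty$, every learner with outputs in $\mathcal F$ needs quadratically more examples than the optimum as $\varepsilon\to0$. This includes empirical rank risk minimization.

Analyses specific to ranking have given rates between $1/\sqrt n$ and $1/n$, by uniform convergence (Agarwal et al., 2005; Agarwal & Roth, 2005) or under noise conditions (Clémençon et al., 2008). Clémençon & Robbiano (2011) obtained fast, but not super-fast, rates for plug-in rules in a nonparametric model. These works allow label noise, which we do not. Corollary 3.1 says exactly when super-fast rates occur in the realizable model. High-arity PAC theory (Coregliano & Malliaris, 2024; Coregliano & Opich, 2026) treats general losses on tuples, but it concerns learnability and does not separate $1/n$ from $1/n^2$.

Our proof borrows several ideas.

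- The counting statement in Lemma 3.1 is a form of Landau's (1953) inequality for tournament scores. Balcan et al. (2008) and Ailon & Mohri (2008) turn a preference into a ranking of a given test set, the former by counting wins. Theorem 3.1 instead builds a scoring function on all of $\mathcal X$ from training data, with an additive error of order $\lambda/k$.
- Lemma 3.2 is a leave-two-out analogue of the one-inclusion algorithm of Haussler et al. (1994). Daniely & Shalev-Shwartz (2014) characterize multiclass learning by a graph density in a similar way.
- Swap graphs are subgraphs of Johnson graphs. Chepoi et al. (2017) bound the density of such subgraphs quadratically in a clique variant of the VC dimension, much as in the first inequality of Lemma 3.4.
- Lemma 3.3 is essentially known from the analysis of closure algorithms and disagreement regions (Hanneke, 2016b). The partition into $T$, $U$ and $B$ is that of selective classification (El-Yaniv & Wiener, 2010).

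Giving $U$ a constant middle score already yields risk $O((s+\lambda)^2/n^2)$. That bound can be loose by a factor of order $s/d$, and it is vacuous for $s\ge n$. Sections 3.1 and 3.2 close this gap.

## 5. Examples

In this section $\delta\le2^{-8}$, $\lambda=\log(1/\delta)$, and all hidden constants are universal.

### 5.1. Merging Sorted Lists

Let $\mathcal X=\{1,\dots,K\}\times\mathbb Z$ with $K\ge2$, and let $\mathcal F$ contain all functions that are nondecreasing along each of the $K$ lists. This is the task of bringing $K$ scores, each reliable within its own group, onto a common scale.

The points in the definition of $s_\pm$ must lie in different lists. Hence $s\le K-1$ and $\mu(m,n)\le K^2$. With anchors $u=(1,1)$ and $v=(1,-1)$, the class $\mathcal C_{uv}$ shatters the $K$ points $(i,0)$. So $s_\pm=K-1$, and $\mu(m,n)\ge\lfloor K^2/4\rfloor$ for $m,n\ge K$. Thus

$$\varepsilon^*(m,n,\delta)=\Theta\Big(\frac{(K+\lambda)^2}{mn}\Big)\qquad\text{for }m,n\ge\max\{K,\lambda\}.$$

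For small $\varepsilon$, ranking needs $\Theta((K+\lambda)/\sqrt\varepsilon)$ examples, whereas classification with the same level sets needs $\Theta((K+\lambda)/\varepsilon)$.

### 5.2. Linear Scores

Let $\mathcal F$ be the linear functions on $\mathbb Q^D$ with $D\ge2$, so that $d\le D+1$. By the symmetry $f\mapsto-f$, assume $m\le n$. Put $a=\min\{\lfloor D/2\rfloor,m\}$ and $z_t=(t,t^2,\dots,t^D)$.

For each $I\subseteq\{1,\dots,a+n\}$ of size $a$, the coefficients of the polynomial $-\prod_{i\in I}(t-i)^2$ define an affine function. It vanishes at $z_t$ for $t\in I$ and is negative at all other $z_t$, including $v=z_0$. Its coefficient on coordinate $2a$ is $-1$, so all these functions are positive at a point $u$ far along that negative axis. Hence $\mu(m,n)\ge an$, and in particular $\mu(1,n)=n$. Together with Lemma 3.4, this gives

$$\varepsilon^*(m,n,\delta)=\Theta\Big(\min\Big\{1,\frac{D+\lambda}{\min\{m,n\}}\Big\}\Big).$$

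Here ranking is as hard as classification, and extra examples from the larger class do not improve the rate.

### 5.3. Sparse Sets

Let $\mathcal X=\{u,v\}\cup Z$ with $|Z|=M\ge2K\ge2$, and let $n\ge M$. Consider two classes of indicator functions of sets $\{u\}\cup A$. In the first, $A$ is any $K$-subset of $Z$. In the second, $A$ is a singleton of $Z$ or a subset of one fixed $K$-subset. Both classes have $d=\Theta(K)$ and $s=\Theta(M)$.

For the first class, $\mu(n,n)\ge K(M-K)$, so the square-root term in (8) is sharp for small $\varepsilon$. For the second, a vertex containing two or more points of $Z$ can only exchange points inside the fixed subset, so $\mu(n,n)\le K^2+M$. The orders of magnitude of $d$ and $s$ therefore do not determine the minimax risk, and the finer quantity $\mu$ is needed.

## 6. Conclusions

We have determined the minimax risk of realizable bipartite ranking for every class of scoring functions, up to universal constants, jointly in both sample sizes and the confidence. It is governed by swaps of a positive and a negative instance. For nondegenerate classes, it decays as $1/n^2$ exactly when the anchored star number is finite.

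A cancellation like the one that makes label dependence irrelevant in multilabel ranking makes cycles in a preference harmless. Each pair can then be decided separately, and the decisions can be collected into a univariate score. The resulting learner is improper and in general not computationally efficient. Efficient versions, and a class-by-class answer in the presence of label noise, remain open.
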